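# Exact Recovery Thresholds for Sparsity Regularized Feature Selection with Two Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Fan (2017) select features by minimizing an $\ell_{2,r}$ loss plus an $\ell_{2,p}$ penalty, with the two exponents chosen separately. We ask whether this freedom recovers anything that equal exponents cannot. For $0<r,p<1$, Gaussian features and many outputs, we compute the limiting global minimum of the nonconvex objective and obtain a criterion for exact recovery. For gross outliers the thresholds are explicit. If $r<p$, recovery requires $\delta(p)$ clean samples per relevant feature, whatever the outlier fraction. The constant $\delta(p)$ always exceeds 1, and $\delta(1/2)\approx1.0008$. If $r=p$, the threshold is the same up to a critical outlier fraction and then grows without bound. If $r>p$, recovery fails for every regularization parameter.

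## 1. Introduction

Row-sparse regression selects a common set of features for several outputs, and a non-quadratic loss can protect it from corrupted samples. Earlier methods used one exponent for both purposes (Nie et al., 2010; Wang & Chen, 2013). Peng and Fan (2017) separated the loss exponent $r$ from the penalty exponent $p$ and supported this choice by experiments. To determine what the separation buys, one needs to know when the global minimizer equals the true coefficient matrix.

For convex objectives, precise answers are available for block sparsity (Donoho et al., 2013), corrupted measurements (Foygel & Mackey, 2014; Sun et al., 2021) and the multivariate group Lasso (arXiv:2612.44434). For exponents below one, restricted isometry gives sufficient conditions (Chartrand & Staneva, 2008; Filipović, 2014). Wang et al. (2011) found sharp thresholds, uniform over signal magnitudes, for nearly square designs, and bounds for other shapes. Replica and message passing analyses give state evolution descriptions (Zheng et al., 2017; Huang et al., 2022; Liu et al., 2026). In the scalar $\ell_p$ case, the zero-error fixed point is stable once the samples outnumber the nonzero coefficients, but stability does not establish global optimality.

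To our knowledge, the thresholds below are the first rigorous exact thresholds for global $\ell_{2,p}$ minimization with proportional undersampling, and the first for two nonconvex exponents. The main observation is that, with many outputs, the classical random matrix formula for weighted ridge regression holds for all weights simultaneously. It can therefore be minimized over the weights, even though that minimization is nonconvex.

## 2. A feature selection model with outliers

Let $X\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and let $Y=XW_0+E_0\in\mathbb R^{m\times c}$. For fixed $0<r,p<1$ and $\lambda>0$, consider

$$\mathcal J(W)=\|Y-XW\|_{2,r}^r+\lambda\|W\|_{2,p}^p=\sum_j\|e_j\|^r+\lambda\sum_i\|w_i\|^p,\tag{1}$$

where $e_j$ and $w_i$ are the rows of $Y-XW$ and $W$.

The matrices $W_0,E_0$ are deterministic. The first has $\kappa m$ nonzero rows, each of norm 1. The second has $\beta m$ nonzero rows, each of norm $g>0$. We take $n=\alpha m$, where $\alpha,\kappa,\beta$ are fixed positive rationals with $\kappa<\alpha$ and $\kappa+\beta<1$. We let $m\to\infty$ through values making these counts integers, and assume that

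$$\omega:=\|W_0\|_{\rm op}+\|E_0\|_{\rm op}=o(\sqrt m).\tag{2}$$

This holds, for example, for typical independent uniform row directions when $c\to\infty$ at any rate.

*Recovery* means that $W_0$ is the unique global minimizer. *Failure* means that it is not a global minimizer. "W.h.p." means with probability tending to one, and $C,c_0,c_1$ denote positive constants independent of $m$. Put

$$\theta=1-\beta,\quad x=\theta/\kappa,\quad J_0=\mathcal J(W_0)/m=\lambda\kappa+\beta g^r,\quad q=\frac p{2-p},\quad s=\frac r{2-r}.$$

Thus $x>1$ is the number of clean samples per relevant feature.

Let $f_q(\ell)=(\ell/(1-\ell))^q$ on $[0,1)$. The ratio $f_q(\ell)/\ell$ attains its minimum $L_q=q^{-q}(1-q)^{q-1}>1$ at $\ell=1-q$, and $f_q$ is convex beyond that point. Its convex envelope is therefore

$$\varphi_q(\ell)=L_q\ell\quad(\ell\le1-q),\qquad \varphi_q(\ell)=f_q(\ell)\quad(\ell\ge1-q).$$

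The function $h_q(\ell)=(1-\ell)^q\varphi_q(\ell)$ consists of the concave pieces $L_q\ell(1-\ell)^q$ and $\ell^q$, joined with equal slopes. It is concave and increasing on $[0,1]$, and $\ell\le h_q(\ell)\le1$. Define

$$\delta(p)=\max_{0\le\ell<1}\Big[\ell+\frac{1-h_q(\ell)}{L_q(1-\ell)^q}\Big],\qquad G_p(x)=\min_{0\le\ell<1}\frac{x(1-\ell)^q\,h_q(1-\ell/x)}{1-h_q(\ell)}.\tag{3}$$

Taking $\ell$ near 1 shows that $\delta(p)>1$. The function $G_p$ is continuous and strictly increasing, and the bounds on $h_q$ give $x-1\le G_p(x)\le x$. Table 1 summarizes Theorem 2.

Table 1: Recovery with gross outliers and the best $\lambda$.

| Exponents | Sharp condition |
|---|---|
| $r<p$ | $x>\delta(p)$ |
| $r=p$ | $x>\delta(p)$ and $G_p(x)>\beta/(L_q\theta^q)$ |
| $r>p$ | never |

## 3. A uniform law for reweighted least squares

We use the variational identities underlying iterative reweighting (Daubechies et al., 2010; Peng & Fan, 2017). For $a\ge0$,

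$$\lambda a^p=\inf_{d>0}\big(a^2/d+Ad^q\big),\qquad a^r=\inf_{\gamma>0}\big(a^2/\gamma+B\gamma^s\big),\tag{4}$$

where $A=\lambda^{1+q}k_q$, $B=k_s$ and $k_q=q^q/(1+q)^{1+q}$. The optimal weights are $d=2a^{2-p}/(\lambda p)$ and $\gamma=2a^{2-r}/r$.

For positive weights $D=\operatorname{diag}(d_i)$ and $\Gamma=\operatorname{diag}(\gamma_j)$, put $K=XDX^T+\Gamma$ and

$$Q(d,\gamma)=\min_W\Big[\sum_i\frac{\|w_i\|^2}{d_i}+\sum_j\frac{\|e_j\|^2}{\gamma_j}\Big]=\operatorname{tr}(Y^TK^{-1}Y).$$

Define $u,v>0$ by

$$\frac vu=\frac1m\sum_i\frac{d_i}{d_i+u}=\frac1m\sum_j\frac v{\gamma_j+v}.\tag{5}$$

The first equality defines an increasing function $v(u)$. The second then reads $\Psi(u)=1$, where

$$\Psi(u)=\frac1m\sum_i\frac{d_i}{d_i+u}+\frac1m\sum_j\frac{\gamma_j}{\gamma_j+v(u)}.$$

Since $\Psi$ decreases strictly from $1+\alpha$ to a limit below 1, the solution exists and is unique. Set

$$\bar Q(d,\gamma)=\sum_i\frac{\|(W_0)_i\|^2}{d_i+u}+\sum_j\frac{\|(E_0)_j\|^2}{\gamma_j+v}.$$

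We use two standard Gaussian facts (Davidson & Szarek, 2001). An $L$-Lipschitz function of $X$ deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/(2L^2)}$. The singular values of a fixed $a\times b$ submatrix, $a\ge b$, lie within $\sqrt{b/m}+t$ of $\sqrt{a/m}$ with probability at least $1-2e^{-mt^2/2}$.

**Lemma 1.** *For every fixed $\varepsilon\in(0,1)$, the supremum of $|Q-\bar Q|/m$ over all weights in $[\varepsilon,1/\varepsilon]^{n+m}$ tends to zero in probability.*

*Proof.* We first compute the mean for fixed weights, by a classical argument (see Hachem et al., 2007). All estimates are uniform in the choice of weights.

Let $N=D^{-1}+X^T\Gamma^{-1}X$, $\hat u=m/\operatorname{tr}K^{-1}$ and $\hat v=\operatorname{tr}N^{-1}/m$. Remove the contribution of column $X_i$ from $K$ to obtain $K_i$. Then $K_i$ is independent of $X_i$, and both $\|K_i^{-1}\|_{\rm op}$ and $|\operatorname{tr}K_i^{-1}-\operatorname{tr}K^{-1}|$ are at most $1/\varepsilon$. Concentration of Gaussian quadratic forms gives $X_i^TK_i^{-1}X_i=1/\hat u+o(1)$ for all $i$, w.h.p. The same argument applies to the rows of $X$ and the matrix $N$. The Sherman–Morrison and Woodbury identities yield

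$$(X^TK^{-1}X)_{ii}=\frac1{d_i+\hat u}+o(1),\qquad (K^{-1})_{jj}=\frac1{\gamma_j+\hat v}+o(1).\tag{6}$$

Taking traces of $N^{-1}=D-DX^TK^{-1}XD$ and of $K^{-1}$ gives $\hat v=v(\hat u)+o(1)$ and $\Psi(\hat u)=1+o(1)$. W.h.p., $u$ and $\hat u$ lie in a fixed compact subinterval of $(0,\infty)$, on which $\Psi'\le-c_0$. So we may replace $\hat u,\hat v$ by $u,v$ in (6). The entries in (6) are bounded by $1/\varepsilon$, so their expectations obey the same formulas.

Changing signs of individual columns and rows of $X$ shows that $\mathbb E[X^TK^{-1}X]$ and $\mathbb EK^{-1}$ are diagonal, and that $\mathbb E[X^TK^{-1}]=0$. Expanding $Y=XW_0+E_0$ now gives

$$\mathbb EQ=\bar Q+o(m).\tag{7}$$

Next, with $Z=K^{-1}Y$, the gradient of $Q$ in $X$ is $2Z(W_0-DX^TZ)^T$. On the convex set $\mathcal B=\{\|X\|_{\rm op}\le2+\sqrt\alpha\}$, its Frobenius norm is at most

$$2\|Z\|_{\rm op}\,\|W_0-DX^TZ\|_F\le C\omega\sqrt m.$$

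Also $0\le Q\le Cm$ everywhere, by taking $W=W_0$. Extend $Q$ from $\mathcal B$ to a function $\tilde Q$ with the same bounds and Lipschitz constant. Since $X\in\mathcal B$ w.h.p., we have $\mathbb E\tilde Q=\mathbb EQ+o(m)$. For fixed $\tau>0$,

$$\Pr\big(|\tilde Q-\mathbb E\tilde Q|>\tau m\big)\le2\exp(-c_0\tau^2m^2/\omega^2).\tag{8}$$

By (2), this decays faster than every exponential in $m$. We may therefore take a union bound over the $e^{O(m)}$ weight vectors whose coordinates lie on a geometric grid of ratio $1+\tau$. Both $Q$ and $\mathbb EQ$ are nonincreasing in each weight and homogeneous of degree $-1$. Rounding to the grid thus changes them by at most $C\tau m$. Use (7) and let $\tau\to0$. □

## 4. Recovery analysis and recovery thresholds

Stack $W$ above $Y-XW$ to form $U$, and $W_0$ above $E_0$ to form $U_0$. Let $\Omega$ be the row support of $U_0$. We first exclude competitors near $W_0$, by a restricted isometry argument in the spirit of Chartrand and Staneva (2008).

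**Lemma 2.** *There are $\eta,t_0,C>0$ such that, w.h.p., every $W$ with $\mathcal J(W)\le\mathcal J(W_0)$ satisfies $\|U\|_F^2\le Cm$. If also $W\ne W_0$, then at least $\lfloor\eta m\rfloor$ rows of $U$ outside $\Omega$ have norm greater than $t_0$.*

*Proof.* Let $M=[X,I]$. Enlarge $\Omega$ by $\lfloor\eta m\rfloor$ indices to a set $\Omega'$, consisting of features $S$ and samples $T$. The matrix $X_{T^c,S}$ has at least $(\theta-\eta)m$ rows and at most $(\kappa+\eta)m$ columns. There are $e^{O(\eta\log(1/\eta))m}$ choices of $\Omega'$, and $\theta>\kappa$. For small $\eta$, a union bound therefore bounds the smallest singular values of all these matrices away from zero, w.h.p. Since $\|X\|_{\rm op}\le C$, the same holds for all $M_{\Omega'}$.

Choose the added indices to be the largest rows of $U$ outside $\Omega$, and let $t$ be the smallest of their norms. The matrix $H=U-U_0$ satisfies $MH=0$, so

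$$\|H\|_F\le C\|H_{(\Omega')^c}\|_F\le C\sqrt m\,t.\tag{9}$$

The assumption $\mathcal J(W)\le mJ_0$ forces $t\le C$, which proves the first claim.

For $a>0$ and $b\ge0$ we have

$$b^p\ge a^p-a^{p-1}|a-b|,\tag{10}$$

and likewise for $r$. Apply this on $\Omega$ and use (9). For $t\le1$ we obtain

$$\mathcal J(W)-\mathcal J(W_0)\ge m\big(c_0t^{\max(r,p)}-Ct\big),$$

which is positive for $0<t\le t_0$. If $t=0$, then (9) gives $W=W_0$. □

We now define the limiting problem. Its variables are $u>0$ and $\ell,\ell_0,\mu,\mu_0\in[0,1)$, subject to

$$\nu:=\kappa\ell+(\alpha-\kappa)\ell_0=\beta(1-\mu)+\theta(1-\mu_0).\tag{11}$$

With $v=\nu u$, its objective is $F=F_1+F_2+F_3+F_4$, where

$$F_1=\kappa\Big[\frac{1-\ell}u+Au^q\varphi_q(\ell)\Big],\qquad F_2=(\alpha-\kappa)Au^q\varphi_q(\ell_0),$$

$$F_3=\beta\Big[\frac{g^2(1-\mu)}v+Bv^s\varphi_s(\mu)\Big],\qquad F_4=\theta Bv^s\varphi_s(\mu_0).$$

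The four terms correspond to relevant features, irrelevant features, outliers and clean samples. They satisfy

$$F_1\ge\kappa\lambda-\kappa\lambda^2u/4,\qquad F_3\ge\beta g^r-\beta g^{2r-2}v/4.\tag{12}$$

Indeed, with $d=u\ell/(1-\ell)$, Eqns. (4) and (10) give

$$\frac{1-\ell}u+Au^qf_q(\ell)=\min_{0\le b\le1}\Big[\frac{b^2}d+\frac{(1-b)^2}u\Big]+Ad^q\ge\min_{0\le b\le1}\Big[\lambda b^p+\frac{(1-b)^2}u\Big]\ge\lambda-\frac{\lambda^2u}4.$$

This is an affine lower bound on $f_q$, so it also holds for $\varphi_q$. The proof for $F_3$ is the same.

**Theorem 1.** *In probability, $m^{-1}\min_W\mathcal J(W)\to\inf F$. If $\inf F<J_0$, failure occurs w.h.p. If $\inf_{u\ge u_1}F>J_0$ for every $u_1>0$, recovery occurs w.h.p.*

*Proof.* Put $V=\bar Q+A\sum_i d_i^q+B\sum_j\gamma_j^s$. Substitute $\ell_i=d_i/(d_i+u)$ and $\mu_j=\gamma_j/(\gamma_j+v)$. Then (5) becomes $mv/u=\sum_i\ell_i=\sum_j(1-\mu_j)$, and

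$$V=\sum_i\Big[\frac{\|(W_0)_i\|^2(1-\ell_i)}u+Au^qf_q(\ell_i)\Big]+\sum_j\Big[\frac{\|(E_0)_j\|^2(1-\mu_j)}v+Bv^sf_s(\mu_j)\Big].\tag{13}$$

The averages of $\ell_i,\mu_j$ over the four classes satisfy (11). Jensen's inequality gives $V\ge mF$ at these averages.

*Lower bound.* Let $W$ be a global minimizer, which exists by coercivity. Take its optimal weights from (4) and clip them to $[\varepsilon,1/\varepsilon]$. Clipping raises the weighted objective by at most $\varepsilon\|U\|_F^2+Cm\varepsilon^{\min(q,s)}$. Lemmas 1 and 2 give

$$V\le\mathcal J(W)+Cm\varepsilon^{\min(q,s)}+o(m)\tag{14}$$

w.h.p., with $C$ independent of $\varepsilon$. Since $V\ge m\inf F$, the lower bound follows.

*Upper bound.* Fix a feasible point. In each class, give the rows values $\ell_i$ or $\mu_j$ with the prescribed average. On the curved part of the envelope, use equal values. On the linear part, use its two endpoints and at most one intermediate value. Then (13) equals $mF+O(1)$.

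Move every value a small fraction $\tau$ of the way toward $1/(1+\alpha)$. This preserves $\sum\ell_i+\sum\mu_j=m$. Now put

$$v=\frac um\sum_i\ell_i,\qquad d_i=\frac{u\ell_i}{1-\ell_i},\qquad \gamma_j=\frac{v\mu_j}{1-\mu_j}.$$

These weights satisfy (5) and lie in a fixed compact subinterval of $(0,\infty)$. By (4) and Lemma 1, $\min\mathcal J\le V+o(m)$ w.h.p. Letting $\tau\to0$ proves the limit, and hence the failure statement.

*Recovery.* Suppose that a global minimizer differs from $W_0$. By Lemma 2, its clipped weights outside $\Omega$ contribute at least $c_1m$ to $V$, with $c_1$ independent of small $\varepsilon$. By (12) and $v\le u$, the rows in $\Omega$ contribute at least $m(J_0-Cu)$. Thus $V/m\ge J_0+c_1/2$ when $u<u_1:=c_1/(2C)$. When $u\ge u_1$, the hypothesis also puts $V/m$ a fixed amount above $J_0$. Both cases contradict (14) for small $\varepsilon$. □

**Lemma 3.** *Let $\alpha>1$. There are constants $c_0,C$, independent of $g$, such that w.h.p. failure occurs for all $\lambda\notin[c_0g^{r-p},C]$.*

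*Proof.* W.h.p. $X$ has full row rank, and $X$ and its pseudoinverse $X^+$ have bounded operator norms. Suppose that $W_0$ is a global minimizer. The matrix $W_0+X^+E_0$ has zero loss, so subadditivity and Hölder's inequality give

$$\beta mg^r\le\lambda\|X^+E_0\|_{2,p}^p\le C\lambda mg^p.$$

Comparison with $W=0$ gives $\lambda\kappa m\le\|XW_0\|_{2,r}^r\le Cm$. □

**Theorem 2.** *Assume $\alpha\ge\kappa+1/(1-q)$, and put $y=\beta/(L_q\theta^q)$. Each of the following conclusions holds w.h.p. for every sufficiently large fixed $g$. In the recovery statements, $\lambda$ is fixed before $g$.*

*(a) Let $r<p$. If $x>\delta(p)$, recovery occurs for each sufficiently small $\lambda$. If $x<\delta(p)$, failure occurs for all $\lambda>0$ simultaneously.*

*(b) Let $r=p$. If $x>\delta(p)$ and $G_p(x)>y$, recovery occurs for each $\lambda$ with $\beta/L_q<\lambda^{1+q}<\theta^qG_p(x)$. If $x<\delta(p)$ or $G_p(x)<y$, failure occurs for all $\lambda>0$ simultaneously.*

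*(c) If $r>p$, failure occurs for all $\lambda>0$ simultaneously.*

*Proof.* Part (c) follows from Lemma 3. Assume $r\le p$, so that $s\le q$. Since $\nu\le1$, the assumption on $\alpha$ gives $\ell_0\le1-q$. Also $\nu\ge\theta(1-\mu_0)$. Hence

$$F_2=AL_qu^q(\nu-\kappa\ell),\qquad F_4\ge B\theta^{1+s}u^sh_s(\mu_0)\ge B\theta^{1+s}u^s\mu_0.\tag{15}$$

We verify the recovery hypothesis of Theorem 1 in three ranges of $u$. Constants in the first two ranges are independent of $g\ge1$.

*Small $u$.* By (11), $(\nu-\kappa\ell)+\theta\mu_0\ge\theta-\kappa>0$. Eqns. (12) and (15) give $F-J_0\ge c_0u^q-Cu$ for $u\le1$. This is at least $c_0u^q/2$ on some interval $(0,u_-]$.

*Large $u$.* Write $t=1-\mu$. Apply (4) with $\gamma=v/t$, and use $1-h_s(\mu)\le t$, to obtain

$$F_3-\beta g^r\ge\beta Bv^s\big(\varphi_s(\mu)-t^{-s}\big)\ge-\beta Bv^st^{1-s}.$$

By concavity,

$$\nu^{1-s}\ge\beta t^{1-s}+\theta(1-\mu_0)\ge t^{1-s}-\theta\mu_0.$$

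Therefore $F_3-\beta g^r\ge-\beta Bu^s\nu-\beta F_4$. Since $F_1+F_2\ge AL_qu^q\nu$,

$$F-J_0\ge-\kappa\lambda+\nu\big(AL_qu^q-\beta Bu^s\big)+\theta F_4.$$

The expression in parentheses is at least $c_0u^s$ for large $u$, either because $s<q$ or because $s=q$ and $\lambda^{1+q}L_q>\beta$. Using $\nu\ge\theta(1-\mu_0)$ and (15), we get $F-J_0\ge1$ on some interval $[u_+,\infty)$.

*Intermediate $u$.* Suppose that, along a sequence $g\to\infty$, there are feasible points with $u\in[u_-,u_+]$ and $\limsup(F-J_0)\le0$. The first term of $F_3$ forces $1-\mu\to0$. Eqn. (12) gives $F_3\ge\beta g^r-o(1)$, so $F_1$ is bounded and $\ell$ stays away from 1. A subsequential limit satisfies $0\le\mu_0\le1-\ell/x$ and $R\le0$, where

$$R=\frac{1-\ell}u+Au^q\big[\varphi_q(\ell)+L_q\big(x(1-\mu_0)-\ell\big)\big]+Bx\theta^su^sh_s(\mu_0)-\lambda.\tag{16}$$

The function $R$ is concave in $\mu_0$. To reach a contradiction, it suffices to show that $R>0$ at both endpoints. By (4), for $T\ge0$,

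$$\inf_{u>0}\Big[\frac{1-\ell}u+Au^qT\Big]=\lambda\big[(1-\ell)^qT\big]^{1/(1+q)}.\tag{17}$$

At $\mu_0=0$, positivity for all $u$ is thus equivalent to

$$h_q(\ell)+L_q(1-\ell)^q(x-\ell)>1,\tag{18}$$

which holds because $x>\delta(p)$.

At $\mu_0=1-\ell/x$ with $r=p$, it is equivalent to

$$h_q(\ell)+\lambda^{-1-q}\theta^qx(1-\ell)^qh_q(1-\ell/x)>1,\tag{19}$$

which holds because $\lambda^{1+q}<\theta^qG_p(x)$.

At the same endpoint with $r<p$, Eqn. (12) and $F_1\ge0$ give

$$R\ge-\lambda\min(1,\lambda u)+B\theta^s(x-1)u^s\ge\big[B\theta^s(x-1)-\lambda^{1+s}\big]u^s.$$

This is positive for small $\lambda$. The recovery statements follow.

*Failure.* Suppose that $\inf F\ge J_0$ along a sequence $g\to\infty$, with $\lambda=\lambda(g)$. We show that $x\ge\delta(p)$, and that $G_p(x)\ge y$ if $r=p$.

First take $\ell=\mu=\mu_0=0$ and minimize over $u$. This gives $\lambda L_q^{1/(1+q)}(\kappa+\beta g^2)^{p/2}\ge\beta g^r$, so

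$$\lambda^{1+q}\ge(1-o(1))\,(\beta/L_q)\,g^{(r-p)(1+q)}.\tag{20}$$

Next fix $\ell\in(0,1)$, $\mu_0\in\{0,1-\ell/x\}$ and $z>0$. Put $u=z/\lambda$ and $\gamma_*=2g^{2-r}/r$. By (20), $u/\gamma_*\to0$. Choose

$$1-\mu=\frac{\theta(1-\mu_0)u}{\gamma_*-\beta u},$$

and determine $\ell_0$ from (11). This point is feasible for large $g$. It has $\nu\to\theta(1-\mu_0)$ and $v/(1-\mu)=\gamma_*$. The last identity, (4) and $h_s\le1$ give $F_3\le\beta g^r$. Dividing $F-J_0\ge0$ by $\kappa\lambda$, we obtain

$$1\le\frac{1-\ell}z+k_qz^q\big[\varphi_q(\ell)+L_q\big(x(1-\mu_0)-\ell\big)\big]+(1+o(1))\lambda^{-1-s}Bx\theta^sz^sh_s(\mu_0)+o(1).$$

For $\mu_0=0$, the term containing $\lambda$ vanishes. Passing to the limit and minimizing over $z$ gives the non-strict form of (18). Hence $x\ge\delta(p)$. For $r=p$ and $\mu_0=1-\ell/x$, Eqn. (20) gives the non-strict form of (19) with $\lambda^{-1-q}$ replaced by $L_q/\beta$. Hence $G_p(x)\ge y$.

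Under either failure hypothesis, it follows that for all large $g$ we have $\inf F<J_0$ for every $\lambda$. Fix such a $g$. The function $\lambda\mapsto m^{-1}(\min\mathcal J-\mathcal J(W_0))$ is concave. By Theorem 1 it converges pointwise in probability to a finite negative function, which is concave and hence continuous. Pointwise convergence of concave functions is uniform on compact subintervals of $(0,\infty)$. So failure occurs w.h.p. throughout $[c_0g^{r-p},C]$, and Lemma 3 covers all other $\lambda$. □

## 5. Numerical values of the thresholds

Table 2 evaluates the formulas at $\beta=0.95$; no simulation is involved. Its last row uses $G_p(x)\le x$.

Table 2: Clean samples needed per relevant feature.

| | $p=0.5$ | $p=0.75$ | $p=0.9$ |
|---|---|---|---|
| Any $r<p$ | 1.0008 | 1.046 | 1.247 |
| $r=p$ | at least 1.36 | at least 2.92 | at least 6.85 |

For example, take $\alpha=4$, $\beta=0.95$ and $\kappa=0.04$, so that $x=1.25$. With gross outliers, the pair $(r,p)=(0.5,0.75)$ recovers $W_0$. Neither $(0.5,0.5)$ nor $(0.75,0.75)$ does so for any $\lambda$. In particular, lowering $p$ can destroy recovery, even if $\lambda$ is retuned.

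In general, equal exponents attain the threshold $\delta(p)$ exactly when $\beta/(1-\beta)^q\le L_qG_p(\delta(p))$. Beyond this point their threshold lies between $y$ and $y+1$, so it diverges like $(1-\beta)^{-p/(2-p)}$ as $\beta\to1$.

## 6. Discussions and Conclusion

Separating the exponents enlarges the set of exactly recoverable problems. With $r<p$, each gross outlier costs only the sample it occupies. With $r=p$, one parameter $\lambda$ must be large enough to keep outliers out of $W$ and small enough to keep the signal in it. Under heavy contamination these demands conflict. The choice $r<p$ is not best in every regime, since Lemma 3 shows that it fails for sufficiently faint outliers.

The number of outputs need not diverge. For fixed parameters, the recovery and failure proofs use (8) only at finitely many fixed accuracies. It is then enough that $m/\omega^2$ exceed a constant depending on those parameters.

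Our results concern global minimizers, Gaussian features, and outliers chosen independently of the features. They leave the critical equalities undecided, and they do not assert that iterative reweighting finds the global minimizer.
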